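# The Worst-Case Cost of Splitting an Examining Committee

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Munie and Shoham's model of examinations, $p$ professors question a student either as one committee or separately, and then pool their notes for a pass/fail decision. We study how much of the committee's advantage over a coin toss survives splitting, in the worst case. Questions have unit cost, each professor asks $q\ge2$ of them, and the pass threshold lies in $(0,1)$. For arbitrary professors the surviving fraction is exactly $2^{-(p-1)(q-1)}$, which corrects the separation originally stated. Our main result concerns interchangeable professors, who differ only through independent noise. We determine the worst case at every level of committee accuracy, up to an absolute constant factor per question. At moderate accuracy the loss per question is $\Theta(\sqrt p)$. It rises to $\Theta(p)$ for nearly useless committees and disappears for perfect ones.

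## 1. Introduction

A department with three examiners can seat them at one table or send the student to three offices. At the table, they pool their impressions of each answer before choosing the next question. In the offices they can cover three times as many questions, but they compare notes only at the end. Munie and Shoham (2008) modeled this choice and found that either format can be far better than the other. Their example in favor of separate interviews is as extreme as possible. How extreme can an example in favor of the committee be?

The answer depends on who the professors are. The original model lets one professor perceive things that no colleague can, and it is not surprising that such professors should confer. The case is less clear for *interchangeable* professors, who have the same expertise and disagree only because each judges an answer with independent noise. Conferring then does nothing but reduce noise, and that noise is reduced anyway when the notes are pooled.

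Section 2 sets up the model and Section 3 places it among earlier work. Section 4 gives the exact answer for arbitrary professors and any division into committees. Section 5 states the answer for interchangeable professors, which is tight up to a constant factor per question. Section 6 constructs the networks on which splitting is most harmful, and Section 7 shows that no network is substantially worse.

## 2. The Model

We use the multiple-professor model of Munie and Shoham with unit costs. It has these elements:

- a Bayesian network $\mathcal B$ whose binary knowledge nodes have joint value $u$;
- a threshold $\theta\in(0,1)$, with $D=1$ if at least a $\theta$ fraction of the knowledge nodes equal 1, and $D=-1$ otherwise;
- $p\ge2$ professors, each with a budget of $q=n+1\ge2$ questions, so that the total budget is $b=pq$;
- for each question $s$ and professor $i$, a binary node that equals 1 with probability $x_{s,i}(u)$.

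The question nodes are independent given $u$, and reading a node twice gives the same value. The professors are *interchangeable* if $x_{s,i}=x_s$ does not depend on $i$.

The professors are partitioned into committees. A committee chooses a question, sees all its members' nodes for that question, and repeats this $q$ times, adaptively. Committees do not communicate. A decision $d\in\{\pm1\}$ is then made from all the observations, with utility 1 if $d=D$ and 0 otherwise.

We measure a policy by its *advantage* $E[Dd]$, so its expected utility is $(1+E[Dd])/2$. Let $G(\mathcal B)$ be the optimal advantage of the grand committee of all $p$ professors, and $I(\mathcal B)$ that of $p$ singleton committees. Our main object is

$$W_{p,n}(\gamma)=\inf\{I(\mathcal B):\ \text{the professors are interchangeable and } G(\mathcal B)\ge\gamma\}.$$

This is nondecreasing in $\gamma$. We will use four elementary facts.

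**(F1)** Shared randomness does not increase the optimal advantage, since we can fix the best seed. We may also assume that a policy asks exactly $q$ distinct questions along every history, padding with questions whose answers are always 0.

**(F2)** Any finitely supported hidden variable that includes $D$ can serve as the state. Encode it in $h$ knowledge nodes and add $f$ nodes equal to $\mathbf 1\{D=1\}$, with $f$ so large that $h<\theta(f+h)\le f$. These are the FILL nodes of Munie and Shoham.

**(F3)** Replacing $D$ by $D\xi$, where $\xi$ is an independent sign of mean $r\in(0,1]$, multiplies the advantage of every policy by $r$. Hence $W_{p,n}(r\gamma)\le rW_{p,n}(\gamma)$.

**(F4)** With interchangeable professors, the grand committee has an optimal deterministic policy that uses only the *count* of ones on each question. Given the count, the positions of the ones are uniform whatever the state, so they can be generated at random.

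We write $B_x(k)=\binom pk x^k(1-x)^{p-k}$ and view $B_x$ as a vector. The binary relative entropy $\mathrm{kl}$ satisfies

$$2(y-x)^2\le \mathrm{kl}(y,x)\le \frac{(y-x)^2}{x(1-x)}.\tag{1}$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. Related Work

Three bodies of work bear on our question: value of information, limited adaptivity, and inference from binomial observations.

The closest result is Theorem 10 of Munie and Shoham (2008), which we discuss in Section 4. We know of no later bound on that separation and no treatment of interchangeable professors. Krause and Guestrin (2009) and Chen, Choi, and Darwiche (2014) study the complexity of selecting observations. Bachrach et al. (2012) design adaptive tests from a graphical model. These papers do not compare committee structures.

In query complexity it is folklore that an adaptive algorithm can be imitated by guessing its path, and that address functions make guessing necessary; see Canonne and Gur (2018). We use both ideas. Guessing counts loses a factor $p+1$ per question, and our main task is to reduce this to order $\sqrt p$. Hillel et al. (2013) and Tao, Zhang, and Zhou (2019) study the cost of limited communication in best-arm identification. There the task is specific and an arm can be resampled at will. Here the network is arbitrary and a question yields only $p$ readings.

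The channel $x\mapsto B_x$ has capacity $\frac12\ln p+O(1)$ (Xie and Barron 1997; Zieder et al. 2024). This suggests a square-root law, and one of our constructions uses a classical packing code with the Bhattacharyya bound (Gallager 1968). Capacity does not tell separate professors how to imitate a committee, however, and it gives the wrong rate for committees with very small advantage. For those two purposes we invert the channel approximately, using signed weights. Signed inverses and their dual signed measures appear in population recovery (Moitra and Saks 2013; Polyanskiy, Suresh, and Wu 2017). Our kernel is a variable-width form of the Gaussian-windowed sinc kernel of sampling theory (Qian 2003).

## 4. Arbitrary Professors

Without restrictions on the professors, the question has an exact answer for every partition.

**Theorem 1.** *Fix a partition whose smallest committee has $m$ members. On every network, its optimal advantage is at least $2^{-(p-m)n}G(\mathcal B)$. For every $\gamma\in(0,1]$, equality holds on some network with $G(\mathcal B)=\gamma$.*

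*Proof.* We use a coset strategy of the kind familiar from hat-guessing games. In each committee, choose $m$ members and number them $1,\dots,m$. Let $V\subseteq\mathbb F_2^p$ consist of the vectors in which equally numbered professors have equal bits and unchosen professors have bit 0. Then $\dim V=m$. Draw independent uniform cosets $Z_1,\dots,Z_n$ of $V$ as shared randomness.

Every committee runs the optimal grand policy. In round $t\le n$, it feeds that policy the unique vector of $Z_t$ that agrees with what its chosen members saw. Call the run *successful* if, for every $t\le n$, the $p$ actual observations of round $t$ form a vector in $Z_t$. In a successful run, all committees reconstruct the true vectors and ask the same questions.

Given $u$, each grand transcript therefore occurs in a successful run with $2^{-(p-m)n}$ times its original probability. The pooled notes show whether the run succeeded. Use the grand decision if it did, and toss a coin otherwise. This proves the inequality.

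For equality, let $D$ be uniform, and let $D'=D\xi$ for an independent sign $\xi$ of mean $\gamma$. Let the address $a\in\{0,1\}^{p\times n}$ be uniform and independent of both. On address question $t\le n$, professor $i$ sees $a_{i,t}$. There is also a *leaf* question for each possible address $a'$. On it, one designated member of a smallest committee sees $\mathbf 1\{a'=a,\ D'=1\}$, and everyone else sees 0. The grand committee can learn $a$ and then $D'$, so $G=\gamma$.

When all leaves answer 0, the policy of the designated member's committee is a tree. Address questions branch $2^m$ ways and leaf questions do not branch. The largest number $\ell(q)$ of leaf questions in such a tree satisfies $\ell(1)=1$ and

$$\ell(q)\le\max\{1+\ell(q-1),\ 2^m\ell(q-1)\}.$$

Thus $\ell(q)\le2^{mn}$. Unless $a$ is among these leaves, the pooled transcript does not depend on $D'$. The advantage is therefore at most $\gamma\,2^{mn}/2^{pn}$. □

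The first part of Munie and Shoham's Theorem 10 asserts networks on which the grand committee has utility 1 and the singletons have utility $.5-p/2^{b-p+1}$. Its proof is deferred to a full version, which we have not seen. Optimal utility is never below $.5$, so we read the minus sign as a plus. The asserted advantage is then $p\,2^{-pn}$.

With unit costs, Theorem 1 shows that the true minimum is $2^n2^{-pn}$. The stated separation can be improved when $2^n<p$, and it is unattainable when $2^n>p$. For example, when $p=q=3$ the stated utility is $.5+3/128$, but the singletons always obtain at least $.5+4/128$.

## 5. Interchangeable Professors

For interchangeable professors, a perfect committee cannot be separated from the singletons at all.

**Claim 2.** $W_{p,n}(1)=1$.

*Proof.* One professor runs the grand policy, feeding it $p$ copies of each bit she sees. Given the state, any transcript she produces has positive probability for the grand committee. A perfect policy decides correctly on every such transcript. □

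Once the committee may err, the separation returns.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $p\ge2$, $n\ge1$ and $\gamma\in(0,1)$,*

$$c^n\,\Phi\ \le\ W_{p,n}(\gamma)\ \le\ C^n\,\Phi,$$

*where*

$$\Phi=\begin{cases}\gamma\,\big(p\min\{p,\lambda\}\big)^{-n/2},\quad \lambda=1+\frac1n\ln\frac1\gamma, & \text{if }\gamma\le\frac12,\\[6pt] \min\big\{1,\ \lambda(\lambda/p)^{n/2}\big\},\quad \lambda=1+\frac1n\ln\frac1{1-\gamma}, & \text{if }\gamma>\frac12.\end{cases}$$

*The lower bound is achieved by professors who fix all their questions in advance.*

We prove the upper bounds in Section 6 and the lower bounds in Section 7. When $\lambda$ is bounded, the loss per question $(\gamma/W_{p,n}(\gamma))^{1/n}$ is $\Theta(\sqrt p)$, uniformly in the length of the exam. For arbitrary professors it was $2^{p-1}$. When $\gamma\le e^{-pn}$, the loss per question is $\Theta(p)$.

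The theorem also says how accurate a committee can be while the singletons learn almost nothing.

**Corollary 4.** *Fix $q\ge2$ and let $p\to\infty$.*

- *For fixed $\gamma\in(0,1)$, $W_{p,n}(\gamma)=\Theta(p^{-(q-1)/2})$.*
- *For $\gamma_p\in(\frac12,1)$, $W_{p,n}(\gamma_p)\to0$ if and only if $\ln\frac1{1-\gamma_p}=o\big(p^{(q-1)/(q+1)}\big)$.*

*Proof.* In the first case $\lambda$ is constant. In the second, $\Phi\to0$ exactly when $\lambda^{n+2}=o(p^n)$. □

With two questions, for instance, the boundary lies at committee error $e^{-\Theta(p^{1/3})}$.

## 6. Networks That Favor the Committee

All our examples share one design. The first $n$ questions give noisy evidence about an address. The question at that address carries a faint signal, which a professor rarely notices but a full committee usually does.

**Lemma 5.** *Take $M$ addresses. For each address $a$, take a finitely supported law for a pair $(\sigma,X)\in\{\pm1\}\times[0,1]^n$, and set*

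$$F_a(k)=E_a\Big[\sigma\prod_{t=1}^nB_{X_t}(k_t)\Big],\qquad k\in\{0,\dots,p\}^n.$$

*For every $L>0$ there is a network with interchangeable professors such that*

$$G\ge\frac{1-e^{-L}}M\sum_k\max_a|F_a(k)|,\qquad I\le\frac{2^nqL}{M}\max_a\|F_a\|_1.$$

*Proof.* Draw $a$ uniformly, draw $(\sigma,X)$ from its law, and draw an independent uniform $D$. Address question $t$ has parameter $X_t$. The leaf question for $a'$ has parameter $\beta=\min\{1,L/p\}$ if $a'=a$ and $D\sigma=1$, and parameter 0 otherwise. By (F2) this defines a network.

The grand committee asks the address questions and sees counts $k$. It then asks the leaf $a(k)$ that maximizes $|F_a(k)|$. It outputs the sign of $F_{a(k)}(k)$ if anyone sees a 1, and the opposite sign otherwise. Averaging over $D$, runs with $a\ne a(k)$ contribute zero. The other runs contribute

$$\frac{1-(1-\beta)^p}{M}\sum_k|F_{a(k)}(k)|,$$

which gives the first bound.

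Now fix deterministic singleton policies. Let $y\in\{0,1\}^{p\times n}$ list all the address nodes. Let $z\in\{0,1\}^p$ have independent Bernoulli($\beta$) entries, independent of everything else. We may take the nodes of leaf $a$ to be $z$ when $D\sigma=1$ and 0 otherwise. The decision is accordingly $d(y,a,z)$ or $d(y,a,0)$, for some function $d$. Averaging over $D$ gives

$$E[Dd]=\frac1M\sum_a\sum_y f_a(y)\,E_z\Big[\frac{d(y,a,z)-d(y,a,0)}2\Big],$$

where $f_a(y)=E_a[\sigma P(y\mid X)]$. Since $f_a(y)$ depends only on the counts of $y$, we have $\sum_y|f_a(y)|=\|F_a\|_1$.

Let $R_i$ be the set of leaves that professor $i$ asks, for some value of her $n$ address nodes, when all leaves answer 0. Then $|R_i|\le2^nq$. The two decisions above agree unless $z_i=1$ for some $i$ with $a\in R_i$. So the inner expectation has absolute value at most $\beta\,|\{i:a\in R_i\}|$. These bounds sum over $a$ to at most $\beta p\,2^nq\le2^nqL$. □

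### Accurate Committees

*Proof of the upper bound in Theorem 3 for $\gamma>\frac12$.* Let $\rho^2=8n\lambda/p$. Take as addresses a maximal subset of $[0,\pi/2]^n$ with pairwise Euclidean distances at least $\rho$. The balls of radius $\rho$ around them cover the cube, and each has volume at most $(2\pi e\rho^2/n)^{n/2}$. Hence $M\ge(p/(56\lambda))^{n/2}$.

For address $a$, set $\sigma=1$ and $X_t=\sin^2a_t$. Each $F_a$ is then a probability distribution, and $\frac1M\sum_k\max_aF_a(k)$ is the success probability of maximum-likelihood decoding. Under $F_a$, the probability that $F_{a'}(k)\ge F_a(k)$ is at most

$$\sum_k\sqrt{F_a(k)F_{a'}(k)}=\prod_t\cos^p(a_t-a'_t)\le e^{-p\|a-a'\|^2/2}.$$

By a volume comparison, for $i\ge1$ at most $(2i+3)^n\le e^{2in}$ addresses lie at distance in $[i\rho,(i+1)\rho)$ from $a$. The decoding error is thus at most

$$\sum_{i\ge1}e^{2in-4n\lambda i^2}\le\sum_{i\ge1}e^{-2n\lambda i}\le e^{-n\lambda}.$$

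Apply Lemma 5 with $L=n\lambda$. Since $e^{-n\lambda}=e^{-n}(1-\gamma)$, we obtain $G\ge1-2e^{-n\lambda}\ge\gamma$ and

$$I\le 2^n(n+1)\,n\lambda\,(56\lambda/p)^{n/2}\le C^n\lambda(\lambda/p)^{n/2}.$$

The bound $I\le1$ is trivial. □

### Small Committees

Because of its constants, Theorem 3 says little when $p$ is small. The separation is nevertheless exponential even for two professors.

**Theorem 6.** *For fixed $\gamma\in(0,1)$, $\limsup_{n\to\infty}W_{p,n}(\gamma)^{1/n}$ is at most $16/17$ when $p=2$, and at most $16/19$ for each $p\ge3$.*

*Proof.* With inputs $\{0,\frac12,1\}$, the channel $x\mapsto B_x$ has capacity $\ln(17/8)$ for $p=2$ and $\ln(19/8)$ for $p=3$ (Zieder et al. 2024, Table I). Further readings cannot lower the capacity. For any rate $R$ below capacity, Shannon's coding theorem gives codes of length $n$ with $M\ge e^{Rn}$ words and error tending to zero.

Apply Lemma 5 with $\sigma=1$, with $X$ equal to the codeword, and with a constant $L$ satisfying $1-e^{-L}>\gamma$. For large $n$ we get $G\ge\gamma$ and $I\le qL(2e^{-R})^n$. Now let $R$ approach capacity. □

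### Weak Committees

To lose more than $\sqrt p$ per question, we place addresses closer together than the noise level. The sign $\sigma$ cancels most of the signal outside a narrow range of counts.

**Lemma 7.** *Let $1\le\kappa\le p$, $w=\sqrt{p/\kappa}$ and $\eta=\kappa^{-1/2}e^{-\kappa/2}$. For every integer $k_0\in[p/3,2p/3]$ there is a finitely supported pair $(\sigma,X)\in\{\pm1\}\times[0,1]$ such that $f=E[\sigma B_X]$ is nonnegative and*

$$\sum_{k_0\le k<k_0+\lceil w\rceil}f(k)\ge c_1\eta,\qquad \|f\|_1\le C_1\eta,$$

*where $c_1,C_1>0$ are absolute constants.*

*Proof.* Put $x_0=k_0/p$ and write $j=k-k_0$. For real $v$, define

$$x(v)=\frac{x_0e^v}{1-x_0+x_0e^v},\qquad Z(v)=\sum_kB_{x_0}(k)e^{vj}.$$

Then $Z(v)B_{x(v)}(k)=B_{x_0}(k)e^{vj}$, and $Z(v)\le e^{pv^2/8}$ by Hoeffding's lemma.

Let $V$ be normal with mean 0 and variance $1/p$. For real $\omega$, the Gaussian moment generating function gives

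$$E\big[e^{jV}\cos(p\omega V)\big]\,e^{p\omega^2/2}=e^{j^2/(2p)}\cos(\omega j).$$

Now let $\omega$ be independent of $V$, with the symmetric triangular density on $[-1/w,1/w]$. Put $Y=Z(V)\cos(p\omega V)e^{p\omega^2/2}$. Then

$$g(k):=E\big[Y B_{x(V)}(k)\big]=B_{x_0}(k)\,e^{j^2/(2p)}\Big(\frac{\sin(j/(2w))}{j/(2w)}\Big)^2,$$

where the last factor is 1 at $j=0$. Moreover $E|Y|\le e^{\kappa/2}E[e^{pV^2/8}]\le2e^{\kappa/2}$. So $f=g/(2e^{\kappa/2})$ lies in the convex hull of the compact symmetric set $\{\pm B_x:x\in[0,1]\}$. A finite convex combination representing $f$ is the required law of $(\sigma,X)$.

It remains to estimate $g$. We have $B_{x_0}(k)=B_{k/p}(k)e^{-p\,\mathrm{kl}(k/p,x_0)}$. By Stirling's formula, $B_{k/p}(k)$ is within constant factors of $(1+\min\{k,p-k\})^{-1/2}$. By (1),

$$2j^2/p\le p\,\mathrm{kl}(k/p,x_0)\le 4.5\,j^2/p.$$

It follows that $B_{x_0}(k)e^{j^2/(2p)}\le C/\sqrt p$ for every $k$. This is immediate when $\min\{k,p-k\}\ge p/6$. Otherwise $|j|\ge p/6$, and the expression is at most $e^{-p/24}$. Therefore

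$$\|g\|_1\le\frac C{\sqrt p}\sum_{j\in\mathbb Z}\min\{1,4w^2/j^2\}\le\frac{Cw}{\sqrt p}.$$

For $0\le j<\lceil w\rceil$ we have $j<w\le\sqrt p$. Also $k\le p$, since $\sqrt p\le p/3+1$. The same estimates then give $g(k)\ge c/\sqrt p$. As $w/\sqrt p=\kappa^{-1/2}$, both claims follow. □

*Proof of the upper bound in Theorem 3 for $\gamma\le\frac12$.* Fix $\kappa\in[1,p]$. The interval $[p/3,2p/3]$ contains at least $p/5$ integers. Taking every $\lceil w\rceil$-th of them, starting with the first, gives $N\ge\sqrt{p\kappa}/10$ values of $k_0$. Their ranges $[k_0,k_0+\lceil w\rceil)$ are disjoint.

Let the addresses be the $n$-tuples of these values. Draw the pairs $(\sigma_t,X_t)$ independently from Lemma 7 and set $\sigma=\prod_t\sigma_t$. Then each $F_a$ is a product of $n$ of the functions $f$. Lemma 5 with $L=1$ yields

$$G\ge\gamma_0:=\tfrac12(c_1\eta)^n,\qquad I\le2^nq\,(C_1\eta/N)^n\le\gamma_0\,C^n(p\kappa)^{-n/2}.$$

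Since $\eta\ge e^{-\kappa}$, we have $\gamma_0\ge e^{-C_2\kappa n}$ for an absolute constant $C_2\ge1$.

If $\ln(1/\gamma)\ge C_2n$, choose $\kappa=\min\{p,\ \ln(1/\gamma)/(C_2n)\}$. Then $\gamma_0\ge\gamma$ and $\kappa\ge\min\{p,\lambda\}/(2C_2)$. Applying (F3) with $r=\gamma/\gamma_0$ gives the bound.

Otherwise $\lambda\le1+C_2$. By (F3) and the case already proved,

$$W_{p,n}(\gamma)\le\tfrac43\gamma\,W_{p,n}(\tfrac34)\le\gamma\,C^np^{-n/2},$$

which again suffices. □

## 7. What Separate Interviews Always Achieve

Fix a network with interchangeable professors and $G\ge\gamma$, together with an optimal grand policy as in (F4).

### Imitating Any Committee

The singletons will guess a path of counts and all ask the questions on that path. Discarding every run whose actual counts differ from the guess loses a factor $p+1$ per question. We instead give nearby counts signed weights. For a real matrix $T$ indexed by $\{0,\dots,p\}^2$, define

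$$\mathrm{cost}(T)=\sum_k\max_{k'}|T(k,k')|.$$

**Lemma 8.** *For every $r\ge1$ there is a matrix $T_r$ with $\mathrm{cost}(T_r)\le C\sqrt{rp}$ and $\|T_rB_x-B_x\|_1\le4^{-r}$ for all $x\in[0,1]$.*

*Proof.* Let $R\ge1$ be a parameter. It is enough to treat the rows $k\le p/2$, for all $x$. The other rows are defined by $T(k,k')=T(p-k,p-k')$ and are handled by exchanging $x$ and $1-x$.

For $k<16R^2$, use the row of the identity matrix, which has no error. For $16R^2\le k\le p/2$, put $\Omega=R/\sqrt k\le1/4$ and

$$T(k,k+j)=e^{-j^2/(2k)}\cdot\frac1{2\pi}\int_{-\Omega}^{\Omega}e^{i\omega j}\,d\omega.$$

This entry has absolute value at most $Rk^{-1/2}e^{-j^2/(2k)}$. The rows $k\le p/2$ therefore cost at most

$$\min\{p,16R^2\}+1+\sum_{k=1}^pRk^{-1/2}\le CR\sqrt p.$$

To bound the error, fix $x$. Let $K\sim B_x$, $\mu=px$ and $\delta_k=|\sqrt k-\sqrt\mu|$. The Chernoff exponent $a\ln(a/\mu)-a+\mu$ is at least $(\sqrt a-\sqrt\mu)^2$, so

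$$P\big(|\sqrt K-\sqrt\mu|\ge t\big)\le2e^{-t^2}.\tag{2}$$

We also use that $\sum k^{-1/2}\le C$, where the sum is over those $k\ge1$ with $\sqrt k$ in a given interval of length 1. We split the rows $16R^2\le k\le p/2$ into two groups.

*Rows with $\delta_k>R$.* By (2), the values $B_x(k)$ on these rows sum to at most $2e^{-R^2}$. Next, $(K-k)^2/k\ge(\sqrt K-\sqrt k)^2$. Applying (2) with $t=\delta_k/2$ gives

$$|(TB_x)(k)|\le Rk^{-1/2}E\big[e^{-(\sqrt K-\sqrt k)^2/2}\big]\le3Rk^{-1/2}e^{-\delta_k^2/8}.$$

The total error on these rows is at most $CRe^{-R^2/8}$.

*Rows with $\delta_k\le R$.* Since $R\le\sqrt k/4$, we have $9k/16\le\mu\le25k/16$. Hence $x\le25/32$ and $px(1-x)\ge k/9$. Write $\|\omega\|$ for the distance from $\omega$ to $2\pi\mathbb Z$. The function $\varphi(\omega)=E[e^{i\omega(K-k)}]$ satisfies

$$|\varphi(\omega)|\le e^{-2px(1-x)\sin^2(\omega/2)}\le e^{-k\|\omega\|^2/45}.$$

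With $\xi$ normal of mean 0 and variance $1/k$, let

$$\psi(\omega)=E\big[e^{-(K-k)^2/(2k)}e^{i\omega(K-k)}\big]=E[\varphi(\omega+\xi)].$$

Splitting according to whether $|\xi|\le|\omega|/2$ shows that $|\psi(\omega)|\le3e^{-k\omega^2/180}$ for $|\omega|\le\pi$. Now

$$B_x(k)=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(\omega)\,d\omega,\qquad (TB_x)(k)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\psi(\omega)\,d\omega.$$

The error in row $k$ is thus at most $Ck^{-1/2}e^{-R^2/180}$, and the total on these rows is at most $CRe^{-R^2/180}$.

Taking $R$ to be a sufficiently large constant multiple of $\sqrt r$ completes the proof. □

Using one such matrix in every round would require error about $\gamma/n$ per round. That would add a factor $\sqrt{\log n}$ per question. We avoid it by letting the rounds share one budget of precision.

*Proof of the lower bound in Theorem 3 for $\gamma\le\frac12$.* A path of counts $k=(k_1,\dots,k_n)$ determines $q$ distinct questions of the grand policy. Let $x_t(k,u)$ be the parameter of the $t$-th of them in state $u$. It depends on $k$ only through $k_1,\dots,k_{t-1}$. Let $d(k,k')$ be the decision when the last count is $k'$, and put

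$$h(k,u)=\sum_{k'}B_{x_q(k,u)}(k')\,d(k,k')\in[-1,1].$$

For matrices $A_1,\dots,A_n$, define the multilinear form

$$\Lambda(A_1,\dots,A_n)=\sum_kE_u\Big[D\,h(k,u)\prod_{t=1}^n\big(A_tB_{x_t(k,u)}\big)(k_t)\Big].$$

It equals $G$ when every $A_t$ is the identity. It also satisfies two bounds:

$$|\Lambda|\le\prod_t\sup_x\|A_tB_x\|_1,\tag{3}$$

$$|\Lambda|\le I\cdot\prod_t\mathrm{cost}(A_t).\tag{4}$$

For (3), fix $u$, take absolute values, and sum over $k_n,k_{n-1},\dots,k_1$ in that order.

For (4), let every professor ask the $q$ questions of path $k$, and let $K_1,\dots,K_q$ be the pooled counts. These are independent given $u$, so the term of $\Lambda$ indexed by $k$ equals

$$E\Big[D\,d(k,K_q)\prod_{t=1}^nA_t(k_t,K_t)\Big].$$

The factor multiplying $D$ is a function of the singletons' notes, bounded in absolute value by $\prod_t\max_{k'}|A_t(k_t,k')|$. Any function of the notes with values in $[-1,1]$ is the mean of a randomized decision. So the term has absolute value at most $I$ times that bound, and summing over $k$ gives (4).

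With identity matrices, (4) gives $I\ge\gamma(p+1)^{-n}$. This settles the case $\lambda\ge p$.

In general, let $r$ range over $1,2,4,8,\dots$. Put $\Delta_1=T_1$, and $\Delta_r=T_r-T_{r/2}$ for $r\ge2$. By Lemma 8,

$$\sum_r\Delta_rB_x=B_x,\qquad\|\Delta_rB_x\|_1\le3\cdot2^{-r},\qquad\mathrm{cost}(\Delta_r)\le C\sqrt{rp}.$$

Hence $G=\sum_{r_1,\dots,r_n}\Lambda(\Delta_{r_1},\dots,\Delta_{r_n})$, and the series converges absolutely by (3).

Again by (3), the terms with $\sum_tr_t>8n\lambda$ contribute at most

$$3^n\,2^{-4n\lambda}\Big(\sum_r2^{-r/2}\Big)^n\le6^n16^{-n}\gamma\le\gamma/2.$$

For the remaining terms, $1\le e^n\prod_te^{-r_t/(8\lambda)}$. By (4), they contribute at most

$$I\,e^n\Big(C\sqrt p\sum_r\sqrt r\,e^{-r/(8\lambda)}\Big)^n\le I\,\big(C\sqrt{p\lambda}\big)^n.$$

The last step uses that $r$ runs over powers of two. Since $G\ge\gamma$, we conclude that $I\ge\frac\gamma2(C\sqrt{p\lambda})^{-n}$. □

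### Imitating an Accurate Committee

A very reliable policy still works when it is given coarser information. Small teams can then imitate it, and several teams can try at once.

*Proof of the lower bound in Theorem 3 for $\gamma>\frac12$.* If $\lambda\le200$, the bound follows from $W_{p,n}(\gamma)\ge W_{p,n}(\frac12)\ge c^np^{-n/2}$. So assume $\lambda>200$, and let $m=\lceil200p/\lambda\rceil\le p$. The grand policy has error probability $\varepsilon\le1-\gamma=e^{-n(\lambda-1)}$.

First consider a team of $m$ professors who may confer. On a question with parameter $x$ they see a count $K\sim\mathrm{Bin}(m,x)$. They round it to

$$\hat x=\begin{cases}\lfloor\sqrt K\rfloor^2/m&\text{if }K\le m/2,\\ 1-\lfloor\sqrt{m-K}\rfloor^2/m&\text{otherwise.}\end{cases}$$

There are $N\le4\sqrt m$ possible values of $\hat x$. The team draws an artificial count from $B_{\hat x}$ and feeds it to the grand policy. It does this in all $q$ rounds.

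The rounding satisfies $(m\hat x-K)^2\le4\min\{K,m-K\}$, and $E\min\{K,m-K\}\le2mx(1-x)$. Therefore

$$E(\hat x-x)^2\le2E(\hat x-K/m)^2+2E(K/m-x)^2\le18\,x(1-x)/m.$$

By convexity and (1), the relative entropy of the artificial count's law with respect to $B_x$ is at most $p\,E[\mathrm{kl}(\hat x,x)]\le18p/m$. For $x\in\{0,1\}$ it is zero, since then $\hat x=x$.

By the chain rule, the joint law of the state and the $q$ artificial counts has relative entropy at most $18qp/m\le0.18\,n\lambda$ with respect to the grand committee's law. Let $\varepsilon'$ be the team's error probability. Data processing gives

$$\varepsilon'\,n(\lambda-1)-\ln2\le\mathrm{kl}(\varepsilon',\varepsilon)\le0.18\,n\lambda.$$

Since $\lambda>200$, it follows that $\varepsilon'\le1/4$.

Now we remove the conferring. Form $g=\lfloor p/m\rfloor$ disjoint teams. Using shared randomness, each team independently guesses its first $n$ rounded values, uniformly at random, and draws the corresponding artificial counts in advance. This fixes a list of $q$ questions, which its members ask separately. A team *succeeds* if its first $n$ actual rounded values equal its guesses, which can be checked from the notes.

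Given $u$, the teams are independent and each succeeds with probability exactly $N^{-n}$. Conditional on success, a team's transcript has the same law as that of the conferring team. Use the decision of the first successful team, or toss a coin if there is none. Then

$$I\ge\tfrac12\big(1-(1-N^{-n})^g\big)\ge\tfrac14\min\{1,\ gN^{-n}\}.$$

If $\lambda\le p$, then $m\le201p/\lambda$. Thus $g\ge\lambda/402$ and $N\le C\sqrt{p/\lambda}$, so $I\ge c^n\Phi$. If $\lambda>p$, then $m\le200$, so $I\ge c^n\ge c^n\Phi$. □

Every singleton policy used in this section fixes its questions in advance. This completes the proof of Theorem 3.

## 8. Summary

We asked how far Munie and Shoham's separation in favor of committees can be pushed, for unit-cost questions and a threshold in $(0,1)$. For arbitrary professors we found the exact limit for every partition. For interchangeable professors, comparing the grand committee with singletons, we found the limit at every accuracy up to a constant factor per question. A moderately accurate committee can be worth a factor of order $\sqrt p$ per question and no more, while a perfect one can be replaced by any one of its members.

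Several questions remain open for interchangeable professors. We do not know the exact exponential rate for a fixed $p$; for $p=2$ and fixed $\gamma\in(0,1)$, Theorems 1 and 6 place it between $1/2$ and $16/17$. We have also not settled committees of intermediate size, or the threshold $\theta=1$, to which our constructions do not apply.
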